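\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,xspace,hyperref}

\newcommand{\sysname}{\textsc{TilePack}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\title{\sysname: Exact Dense-Tile Factorizations of Moderately Sparse Matrices
with a Tight Depth--Size Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerators multiply dense tiles, so a sparse layer gets the full benefit of its sparsity only when its nonzeros come in blocks.
Covering $sN^2$ randomly placed nonzeros of an $N\times N$ matrix by $b\times b$ tiles takes $\min\{N^2,bsN^2\}$ entries, up to a logarithmic factor.
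We show that cancellation can remove this loss.
We propose \sysname, which writes \emph{every} matrix with at most $sN^2$ nonzeros exactly as a product of $O(\log(1/s))$ matrices built from dense tiles, with $O(sN^2\log(1/s))$ entries in total, independently of $b$.
For each $\eta>0$ and large $N$, this holds at any constant density for all $b\le N^{1-\eta}$, and at any density $s\ge N^{-1/3+\eta}$ for all $b$ up to a small power of $N$.
In the same ranges, any fixed number $k\ge2$ of factors achieves $O(s^{1-1/k}N^2)$ entries.
Both bounds are optimal for their depth up to constant factors, the first when $b\ge\log N$ and the second when $b\ge s^{-1/k}\log N$.
As a consequence, in the corresponding ranges of SRAM size, a preprocessed sparse layer needs an $O(s\log(1/s))$ fraction of the memory accesses of classical dense multiplication.
Standard sparse algorithms stop at a $\sqrt s$ fraction on large batches.
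The results are asymptotic and require matrices far larger than those in current models.
\end{abstract}

\section{Introduction}

Pruning can remove most of the weights of a neural network, but the running time rarely falls in proportion.
A GPU is efficient when it loads a dense tile into on-chip SRAM and reuses it many times.
Scattered nonzeros leave every tile nearly empty.
Unstructured sparsity has therefore become a standard example of a good idea that lost the \emph{hardware lottery}~\cite{hooker}.

The usual remedy is to restrict the pattern.
Dao et al.~\cite[Proposition 4]{flash} show that a mask of density $s$ reduces the leading IO cost of FlashAttention by the factor $s$, provided that the mask consists of whole blocks.
They also suggest that IO-aware algorithms could bring a proportional speedup to sparse MLP layers~\cite[Appendix D.2]{flash}.
For arbitrary patterns, the evidence has pointed the other way.
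Algorithms that multiply by each nonzero separately save only a factor $\sqrt s$ in memory accesses~\cite{gj}.
Products of block butterfly matrices represent every sparse matrix~\cite{kaleidoscope,pixelfly}, but the overhead grows with the block size $b$.

In this paper we ask whether the restriction on the pattern is necessary.
Can an arbitrary sparse matrix be rewritten exactly in terms of large dense tiles, using about as many entries as it has nonzeros?
For a polynomial range of densities and tile sizes, we show that it can.

Our method, \sysname, sends many unrelated signals through the same intermediate coordinates and subtracts the interference afterwards.
Here is the smallest example.
Cut $W$ into blocks, and suppose that each block factors as $W_{xy}=A_{xy}B_{xy}$ with a common inner dimension.
A block with one nonzero, for instance, is a column times a row.
Then
\begin{equation}\label{eq:pair}
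\begin{pmatrix}A_{xy}\\A_{yx}\end{pmatrix}
\begin{pmatrix}B_{yx}&B_{xy}\end{pmatrix}
=\begin{pmatrix}A_{xy}B_{yx}&W_{xy}\\W_{yx}&A_{yx}B_{xy}\end{pmatrix}.
\end{equation}
Two blocks now share their intermediate coordinates.
The unwanted terms from \emph{all} pairs $\{x,y\}$ land in the diagonal blocks, where one precomputed block-diagonal matrix removes them.
We extend this from two blocks to polynomially many, and from two factors to a whole routing network in each block.

Fix $\eta>0$, let $N$ be large, and let $W$ be any $N\times N$ matrix with at most $sN^2$ nonzeros.
Suppose that $s$ is constant and $b\le N^{1-\eta}$, or that $s\ge N^{-1/3+\eta}$ and $b\le N^{\delta}$ for a suitable $\delta=\delta(\eta)>0$.
We prove the following.
\begin{itemize}
\item \textbf{Size independent of the tile size.}
$W$ is a product of $O(\log(1/s))$ matrices, each a sum of $O(sN^2/b^2)$ tiles of side $b$ (Corollary~\ref{cor:log}).
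The total number of entries is of the same order as the number of bits needed to specify the sparsity pattern.

\item \textbf{A tight tradeoff.}
For fixed $k\ge2$, a product of $k$ factors needs only $O(s^{1-1/k}N^2)$ entries (Theorem~\ref{thm:main}).
Almost all patterns require this many when $b\ge s^{-1/k}\log N$.
The logarithmic-depth bound is likewise tight when $b\ge\log N$ (Theorem~\ref{thm:lower}).
Subtraction is essential (Proposition~\ref{prop:mono}).

\item \textbf{IO nearly proportional to the density.}
With SRAM of size $M=\Theta(b^2)$, a preprocessed $W$ can be applied to $d$ vectors with $O\big(s\log(1/s)N^2(1+d/\sqrt M)\big)$ memory accesses (Theorem~\ref{thm:io}).
The only operations are gathers, classical dense tile products, and scatter-adds.
\end{itemize}

\section{Background}

We describe the cost model and the standard way to apply a sparse layer.
Throughout, $0<s\le1/2$, $\log$ is to base 2, and $[n]=\{1,\dots,n\}$.

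\subsection{Hardware Model}

\textbf{Memory.}
As in~\cite{hk,flash}, there is an SRAM of $M$ words and an unbounded high bandwidth memory (HBM).
A word holds one scalar or one index.
Arithmetic is exact and takes place in SRAM.
We count the words moved between the two memories.

\textbf{Tiles.}
A \emph{square} is a set $I\times J$ with $|I|,|J|\le b$.
A \emph{tile} is a matrix whose nonzeros lie in a square.
It is stored as a dense $b\times b$ array and two index lists.
A matrix is a sum of $\tau$ tiles exactly when $\tau$ squares cover its support.
The sets $I$ and $J$ need not be intervals; Section~\ref{sec:ext} treats aligned blocks.

\textbf{Tile factorizations.}
A \emph{tile factorization} of $W\in\R^{N\times N}$ is an identity
\[
W=B_L\cdots B_1
\]
in which each $B_t$ is given as a sum of tiles.
The intermediate dimensions are arbitrary.
The \emph{depth} is $L$, and the \emph{size} is $b^2$ times the total number of tiles.
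Zeros inside a tile are paid for in full, as they are on a tensor core.

\subsection{Standard Sparse Implementation}

Given $W\in\R^{N\times N}$ and $X\in\R^{N\times d}$, we want $Y=WX$.
Algorithm~\ref{alg:std} does this for a sum of tiles.

\setcounter{algorithm}{-1}
\begin{algorithm}[H]
\caption{Standard Tiled Multiplication}\label{alg:std}
\begin{algorithmic}[1]
\REQUIRE A sum of tiles $W$ and a matrix $X$, both in HBM.
\STATE Set $Y=0$, and divide the columns of $X$ and $Y$ into slabs of width at most $b$.
\FOR{each slab $S$ and each tile $T$ with square $I\times J$}
\STATE Load $T$, $X_{J,S}$ and $Y_{I,S}$. Write $Y_{I,S}\leftarrow Y_{I,S}+T_{I,J}X_{J,S}$ to HBM.
\ENDFOR
\end{algorithmic}
\end{algorithm}

A block-sparse matrix has size $sN^2$.
For an arbitrary pattern, the obvious choices are to tile the whole matrix, with size $O(N^2)$, or to put $b$ nonzeros in each tile, with size about $bsN^2$.

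More generally, we call an algorithm \emph{standard} if it forms each product $W_{ij}X_{jc}$ with $W_{ij}\ne0$ in SRAM and adds it to a partial sum of $Y_{ic}$.
Each of its data words holds an entry of $W$, an entry of $X$, or a partial sum of one entry of $Y$.
This is the setting of the semiring lower bounds in~\cite{gj}.

\section{\sysname: Algorithm, Analysis, and Extensions}

We first construct the factorization.
We then analyze its IO complexity, give matching lower bounds on its size, and extend it to fixed block masks.
Appendix~\ref{app:details} contains the details of the construction.

\subsection{An Efficient Factorization With Routing and Cancellation}

\textbf{Routing.}
Shuffle the rows and columns of $W$, and cut it into $m\times m$ blocks with $m$ somewhat below $1/s$.
Most nonzeros then have a row and a column of their block to themselves.
A small switching network can carry these nonzeros.
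So each block, apart from some leftover entries, is a product $A_L\cdots A_1$ of very sparse matrices whose allowed positions are the same in every block.
The leftovers are handled in later rounds.
Routing alone does not produce dense tiles, because each block has its own intermediate coordinates.

\textbf{Cancellation.}
We make the blocks share these coordinates by laying their factors along the paths of one graph.

\begin{definition}
An \emph{$(L,b,\gamma)$-network of order $n$} is a directed graph with vertex layers $V_0,\dots,V_L$ and edges from each layer to the next.
The sources $V_0$ and the sinks $V_L$ are both indexed by $[n]$.
There are sets $\Sigma,H\subseteq[n]^2$ with the following properties.
\begin{enumerate}
\item[(N1)] $|\Sigma|\ge\frac78n^2$. Each \emph{served} pair $(x,y)\in\Sigma$ has a \emph{designated} path from source $y$ to sink $x$. These paths are pairwise edge-disjoint.
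\item[(N2)] If a path from source $y$ to sink $x$ is not designated, then $(x,y)\in H$.
\item[(N3)] For each $t$, at most $4n^2/b^2$ squares in $V_t\times V_{t-1}$ cover the edges between these two layers.
\item[(N4)] At most $\gamma n^2/b^2$ squares cover $H$.
\end{enumerate}
\end{definition}

Put the $t$-th factor of block $(x,y)$ on the $t$-th edge of its designated path, and multiply the weighted adjacency matrices.
The designated paths produce the desired blocks.
By (N3), the factors are tiled with only constant waste.
All the other paths, however many there are, affect only the blocks in $H$.
By (N4), one correction matrix of size $\gamma(nm)^2$ cancels them.
In~\eqref{eq:pair}, $H$ is the diagonal.

The main task is to build networks in which $b$ is large and $\gamma$ is smaller than $s$.
We give two constructions, which cover the following ranges for any fixed $\eta\in(0,1/3)$.
\begin{itemize}
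\item[(A)] \emph{Low density:} $s\ge N^{-1/3+\eta}$, $b\le N^\delta$, $2\le k\le\log N$, and $N\ge N_0$. Here $\delta>0$ and $N_0$ depend only on $\eta$.
\item[(B)] \emph{Large tiles:} $b\le N^{1-\eta}$, $s\ge N^{-\delta}$, $k\ge2$, and $N\ge N_0$. Here $\delta>0$ and $N_0$ depend only on $\eta$ and $k$.
\end{itemize}

Algorithm~\ref{alg:pack} has two variants.
The \emph{butterfly} variant has depth $L=k$ and uses the parameter $c=k+1$.
The \emph{Bene\v{s}} variant has $L=2k-1$ and $c=2$.
Two nonzeros \emph{collide} if they compete for a node of the switching network, as defined in Appendix~\ref{app:route}.

\begin{algorithm}[H]
\caption{\sysname}\label{alg:pack}
\begin{algorithmic}[1]
\REQUIRE $W\in\R^{N\times N}$ with at most $sN^2$ nonzeros; an $(L,b,s/\log N)$-network of order $n\le sN/\log^2N$.
\STATE If $24cs>1$, return the dense tiling of $W$, padded with identity factors. Otherwise set $R=W$.
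\FOR{$0\le i\le\lfloor2\log N\rfloor$}
\STATE Set $\sigma=\max\{2^{-i}s,\ s/\log^2N\}$. Let $m$ be the largest power of two with $m\le1/(24c\sigma)$.
\STATE Split the rows and columns of $R$ into pieces with at most $\lceil\sigma N\rceil$ nonzeros. Pad with zeros to order $N'$, the least multiple of $nm$ that is at least $2N$.
\STATE\label{line:shuffle} Permute the rows and columns independently and uniformly at random. Cut the result into $n\times n$ arrays of $m\times m$ blocks.
\STATE Call a nonzero \emph{captured} if its block has a served position in its array and it collides with no other nonzero. If fewer than half are captured, return to line~\ref{line:shuffle}.
\STATE Route the captured nonzeros in each block (Lemma~\ref{lem:route}). Pack each array into a product and a correction (Lemma~\ref{lem:pack}).
\STATE Undo the permutations and the splitting. Remove the captured nonzeros from $R$.
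\ENDFOR
\STATE Return the sum of all products and corrections, merged into one product of depth $L$.
\end{algorithmic}
\end{algorithm}

The following theorem gives the correctness and the size of the result (proof in Appendix~\ref{app:proofs}).

\begin{theorem}\label{thm:main}
In range (A) or (B), every $W\in\R^{N\times N}$ with at most $sN^2$ nonzeros has
\begin{enumerate}
\item[(a)] a tile factorization of depth $k$ with $O(k\,s^{1-1/k}N^2/b^2)$ tiles per factor, and
\item[(b)] a tile factorization of depth $2k-1$ with $O(s^{1-1/k}N^2/b^2)$ tiles per factor.
\end{enumerate}
The implied constants are absolute.
Both factorizations can be found with an expected number of operations polynomial in $N$.
\end{theorem}

Taking $k=\lceil\log(2/s)\rceil$ in (b) gives our main consequence.

\begin{corollary}\label{cor:log}
Fix $\eta\in(0,1/3)$.
Suppose that $s\ge N^{-1/3+\eta}$ and $b\le N^{\delta(\eta)}$, or that $s$ is constant and $b\le N^{1-\eta}$.
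For large $N$, every $W\in\R^{N\times N}$ with at most $sN^2$ nonzeros has a tile factorization of depth between $\log(1/s)$ and $5\log(1/s)$, with $O(sN^2/b^2)$ tiles per factor.
Its size is $O(sN^2\log(1/s))$.
The implied constants are absolute.
\end{corollary}

\subsection{Analysis: IO Complexity and Optimality of \sysname}

We apply the factors one after another with Algorithm~\ref{alg:std}.
All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:io}
Fix $\eta\in(0,1/3)$, let $M\ge16$, and let $N$ be large.
Suppose that $s\ge N^{-1/3+\eta}$ and $M\le N^{\delta(\eta)}$, or that $s$ is constant and $M\le N^{2-2\eta}$.
\begin{enumerate}
\item[(a)] Any $W\in\R^{N\times N}$ with at most $sN^2$ nonzeros can be preprocessed so that, for every $X\in\R^{N\times d}$, computing $WX$ takes $O(s\log(1/s)N^2d)$ FLOPs and
\[
O\Big(s\log(1/s)\,N^2\big(1+d/\sqrt M\big)\Big)
\]
HBM accesses.
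\item[(b)] Suppose also that $s\le1/4$, $sM\ge\log^2N$ and $d\ge\sqrt M$. For all but a $2/N$ fraction of the supports of size $sN^2$, every standard algorithm needs $\Omega(\sqrt s\,N^2d/\sqrt M)$ HBM accesses.
\end{enumerate}
\end{theorem}

Part (b) is essentially the bound of Greiner and Jacob~\cite{gj}, and we include it for comparison.
The count in (a) includes reading the factors.
So for up to $\sqrt M$ vectors, the whole multiplication costs only $O(\log(1/s))$ times as much as reading $sN^2$ weights once.
The transposed factors compute $W^\top X$, the input gradient of the layer, at the same cost.

We next show that the sizes above cannot be improved at their depth, even if the positions of the tiles are chosen for the particular matrix.

\begin{theorem}\label{thm:lower}
Let $N\ge64$, let $E=sN^2$ be a positive integer, and let $1\le L\le5\log(1/s)$.
For all but a $2^{-LE/20}$ fraction of the sets $G\subseteq[N]^2$ of size $E$, every depth-$L$ tile factorization of every matrix with support $G$ has size at least
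\[
\frac{L\,sN^2}{1000}\cdot\min\Big\{s^{-1/L},\ \frac b{\log N}\Big\}.
\]
\end{theorem}

The idea is that a fixed placement of tiles is a polynomial map of degree $L$.
Such a map can produce only a limited number of supports, and there are few placements when $b$ is large.

Subtraction is necessary, whatever the depth.

\begin{proposition}\label{prop:mono}
Let $s\le1/4$.
For all but a $2/N$ fraction of the supports of size $sN^2$, every tile factorization with entrywise nonnegative factors of a matrix with that support has size $\Omega(\min\{N^2,bsN^2\}/\log^2N)$.
\end{proposition}

Table~\ref{tab:summary} collects these bounds.
Its fourth row uses one more observation.
If the $sN^2$ nonzeros are algebraically independent over $\mathbb Q$, they cannot all be integer polynomials in fewer than $sN^2$ numbers.

\begin{table}[h]
\centering
\caption{Worst-case size of a tile factorization in the ranges of Corollary~\ref{cor:log}.}\label{tab:summary}
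\medskip
\begin{tabular}{lll}
\toprule
Factorization & Size & The lower bound assumes\\
\midrule
Depth 1 & $\Theta(N^2)$ & $b\ge s^{-1}\log N$\\
Fixed depth $k\ge2$ & $\Theta(s^{1-1/k}N^2)$ & $b\ge s^{-1/k}\log N$\\
Depth $2\lceil\log(2/s)\rceil-1$ & $\Theta(sN^2\log(1/s))$ & $b\ge\log N$\\
Any depth & $\Omega(sN^2)$ and $O(sN^2\log(1/s))$ & \\
Any depth, nonnegative factors & $\Omega(\min\{N^2,bsN^2\}/\log^2N)$ & $s\le1/4$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Extension: Fixed and Aligned Block Masks}\label{sec:ext}

The block-sparse kernels of~\cite{flash,pixelfly} use masks that are chosen in advance and are aligned with the $b\times b$ grid.
We can meet both requirements at the cost of a factor $\log N$ (proof in Appendix~\ref{app:ext}).

\begin{proposition}\label{prop:fixed}
Fix $\eta\in(0,1/3)$.
Let $s\ge N^{-1/3+\eta}$ and $b\le N^{\delta(\eta)}$, and let $N$ be large.
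There is one sequence of $O(\log(1/s)\log N)$ masks, each made of $O(sN^2/b^2)$ aligned $b\times b$ blocks, with the following property.
Every $W\in\R^{N\times N}$ with at most $sN^2$ nonzeros is the top-left corner of a product of matrices supported on these masks.
\end{proposition}

In this range, a single block-sparse architecture with $O(sN^2\log^2N)$ parameters therefore contains every layer of density $s$.
The corresponding result for block butterflies assumes that $b$ is constant~\cite[Corollary 4.2]{pixelfly}, although it applies to all densities.

\section{Limitations and Future Directions}

We list what the results leave open.
Appendix~\ref{app:related} discusses related work.

\textbf{Scale.}
The exponent $\delta$ is small and the threshold $N_0$ is enormous.
We have run no experiments and claim no speedup at current model sizes.
Small networks, starting from~\eqref{eq:pair}, would be the place to look for one.

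\textbf{Very sparse matrices.}
We do not reach densities below $N^{-1/3}$, or low densities together with very large tiles.
The obstacle is that the correction is stored densely on $H$, so $H$ must be as sparse as $W$.

\textbf{Changing weights.}
The correction depends on $W$, so the method is for weights that are reused many times.
It does not give an algorithm for softmax attention with an arbitrary mask, where the weights change with every input.

\textbf{Precision.}
The terms that cancel can be much larger than the output, and we do not analyze floating-point error.
Integer layers avoid this problem.
The factors are obtained from $0$, $1$ and the entries of $W$ by ring operations, so the identity also holds modulo $2^w$ for any accumulator width $w$.

\appendix

\section{Related Work}\label{app:related}

\textbf{IO Complexity.}
Hong and Kung~\cite{hk} introduced the counting argument behind most IO lower bounds.
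Bender et al.~\cite{bender} and Greiner and Jacob~\cite{gj} analyzed sparse multiplication over semirings, and Dinh et al.~\cite{dinh} give recent communication lower bounds for sparse products.
Saha and Ye~\cite{sy} showed that dense FlashAttention is optimal for large SRAM among algorithms that compute the scores.
Theorem~\ref{thm:io}(a) escapes the semiring bounds because it never forms the individual products $W_{ij}X_{jc}$.

\textbf{Structured Matrices and Sparse Kernels.}
The closest representation theorems are those for kaleidoscope~\cite{kaleidoscope}, block butterfly~\cite{pixelfly} and Monarch~\cite{monarch} matrices.
They route each nonzero on a wire of its own.
This is efficient for constant $b$, but it costs about $b$ entries per wire for larger blocks.
Practical kernels prune in units of tiles~\cite{guo} or reorder a matrix to fill its tiles better~\cite{okanovic}.
Reordering gives a factorization of depth one, to which Theorem~\ref{thm:lower} applies with $L=1$.

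\textbf{Fast Matrix Multiplication.}
Alman and Vassilevska Williams~\cite{avw} recently showed how to compute a sparse set of entries of a thin matrix product in subquadratic time; see also~\cite{kl}.
The transposed algorithms multiply a sparse matrix by a thin dense one without preprocessing.
Like Strassen's algorithm, they share arithmetic between the columns of $X$, and they too can undercut standard IO bounds for suitable parameters.
We therefore do not claim that Theorem~\ref{thm:io}(a) is optimal for all batch sizes.
Our factorizations concern the matrix $W$ itself, apply to a single vector, and use no fast matrix multiplication.

\textbf{Sources of the Techniques.}
Combining products and cancelling the cross terms in bulk is the idea of Pan's aggregation~\cite{pan} and of coded caching~\cite{man}.
Shanmugam, Tulino and Dimakis~\cite{std} connected coded caching to Ruzsa--Szemer\'edi graphs~\cite{rs}.
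Our two networks start from the two constructions of nearly complete Ruzsa--Szemer\'edi graphs by Alon, Moitra and Sudakov~\cite{ams}.
Forcing unique paths by convexity goes back to Behrend~\cite{behrend}, and alternating between two directions appears in~\cite{hesse,ab}.
What we add is a system of long paths whose edges and whose interference can both be covered by large squares, and its use to factor sparse matrices.
Theorem~\ref{thm:lower} adapts the zero-pattern argument of R\'onyai, Babai and Ganapathy~\cite{rbg}.
Proposition~\ref{prop:mono} follows the method of Nechiporuk~\cite{nech}.

\section{Algorithm Details}\label{app:details}

We show how a network packs an array of blocks, construct the two networks, and describe the routing inside a block.

\subsection{Packing an array of blocks}

\begin{lemma}\label{lem:pack}
Fix an $(L,b,\gamma)$-network of order $n$ and sets $F_1,\dots,F_L\subseteq[m]^2$.
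Let $Z$ be an $n\times n$ array of $m\times m$ blocks with $Z_{xy}=0$ for $(x,y)\notin\Sigma$.
Suppose that each served block has the form
\[
Z_{xy}=A_L^{xy}\cdots A_1^{xy},\qquad A_t^{xy}\text{ supported on }F_t.
\]
Then $Z=B_L\cdots B_1+C$, where $B_t$ is a sum of at most $4|F_t|n^2/b^2$ tiles and $C$ is a sum of at most $\gamma m^2n^2/b^2$ tiles.
\end{lemma}

\begin{proof}
Label the $t$-th edge of the designated path of $(x,y)$ with $A_t^{xy}$, and label all other edges with $0$.
This is consistent by (N1).
Let $B_t$ be the block adjacency matrix of step $t$, with rows $V_t\times[m]$ and columns $V_{t-1}\times[m]$.
Its support is covered by the squares $(I\times\{\alpha\})\times(J\times\{\beta\})$, where $I\times J$ is a square from (N3) and $(\alpha,\beta)\in F_t$.

Block $(x,y)$ of $B_L\cdots B_1$ is the sum, over all paths from $y$ to $x$, of the ordered product of the labels.
By (N2), it equals $Z_{xy}$ whenever $(x,y)\notin H$.
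So $C=Z-B_L\cdots B_1$ is supported on the blocks in $H$.
Each square from (N4) gives $m^2$ squares for $C$, one for each position in a block.
\end{proof}

\subsection{A network for low densities}

\begin{lemma}\label{lem:netA}
For each $\eta\in(0,1/3)$ there is $\delta\in(0,\eta/4]$ such that the following holds for large $N$.
For all $b\le N^\delta$ and $2\le L\le2\log N$, there is an $(L,b,N^{-1/3+2\eta/3})$-network of order at most $N^{2/3+\eta/2}$.
\end{lemma}

\begin{proof}
Let $K=2h+1\ge3$ be whichever of $L$ and $L+1$ is odd, and put $r=K^4b^6$.

\emph{Step 1: grouping the pairs.}
This step is the coding construction of~\cite[Section 2.2]{ams}.
Put $\alpha=(1-\eta)/2$ and $q=\lceil2^{2/\eta}\rceil$.
Let $D$ be the least integer with $n_1:=q^D\ge N^{2/3}$.
Let $H_1$ consist of the pairs of words in $[q]^D$ that agree in at least $\alpha D$ coordinates.
Its density is at most
\[
2^Dq^{-\alpha D}\le n_1^{-1/2+\eta}\le N^{-1/3+2\eta/3}.
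\]
Since $\alpha<1/2$, the Gilbert--Varshamov bound gives a binary linear code $\mathcal C$ of length $D$ and minimum weight at least $\alpha D$, with $|\mathcal C|\ge N^\theta$ for some $\theta=\theta(\eta)>0$.
Set $\delta=\min\{\eta/4,\theta/7\}$.
Then $r\le|\mathcal C|$ for large $N$.

A codeword acts on a pair $(x,y)$ by exchanging the symbols of $x$ and $y$ on its support.
This action preserves the complement of $H_1$.
If a nonzero codeword sends $(x,y)\notin H_1$ to $(x',y')$, then $x'$ agrees with $y$ on the support.
Hence $(x',y)\in H_1$, and in particular $x'\ne x$.
So every orbit outside $H_1$ has $|\mathcal C|$ elements.
Cut each such orbit into $\lceil|\mathcal C|/r\rceil$ \emph{groups} of at most $r$ pairs.
There are at most $2n_1^2/r$ groups, and any two distinct pairs $(x,y)$ and $(x',y')$ in a group satisfy
\begin{equation}\label{eq:cross}
(x',y)\in H_1.
\end{equation}

\emph{Step 2: a gadget with unique paths.}
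Let $\Omega=\{0,\dots,b-1\}$ be the set of \emph{ports}.
Define $\phi(w)=(w,w^2)\in\Gamma_0:=\Z_{Kb}\times\Z_{Kb^2}$ for $w\in\Omega$.
For $j\le K$,
\begin{equation}\label{eq:convex}
\phi(w_1)+\dots+\phi(w_j)=j\phi(w)\quad\Longrightarrow\quad w_1=\dots=w_j=w.
\end{equation}
Indeed, neither side wraps around, so the equation holds over $\Z$ and gives $\sum_i(w_i-w)^2=0$.

Let $\Gamma=\Gamma_0^2$, so that $|\Gamma|=r$.
Put $\phi_t(w)=(\phi(w),0)$ for even $t$ and $\phi_t(w)=(0,\phi(w))$ for odd $t$.
The gadget has layers $0,\dots,K$, each a copy of $\Gamma\times\Omega$.
At step $t$ it has the edges
\[
(g,w)\longrightarrow(g+\phi_t(w'),\,w')\qquad(g\in\Gamma,\ w,w'\in\Omega).
\]
For fixed $t$ and $g$, these form a complete $b\times b$ bipartite graph, which we call a \emph{switch}.
The $r$ switches of a step are vertex-disjoint.
Name the vertices of the first and last layers, bijectively, by
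\[
\mathrm{in}(\ell,u)=\big(\ell-(h\phi(u),0),\,u\big),\qquad
\mathrm{out}(\ell,v)=\big(\ell+(0,(h+1)\phi(v)),\,v\big),
\]
where $\ell\in\Gamma$ and $u,v\in\Omega$.
A path from $\mathrm{in}(\ell,u)$ is determined by its later ports $w_1,\dots,w_K$.
It ends at $\mathrm{out}(\ell,v)$ exactly when $w_K=v$ and
\[
\sum_{t\text{ even}}\phi(w_t)=h\phi(u),\qquad\sum_{t\text{ odd}}\phi(w_t)=(h+1)\phi(v).
\]
By~\eqref{eq:convex} there is exactly one such path, and its ports alternate between $u$ and $v$.
Any one of its edges shows both $u$ and $v$, and then determines $\ell$.
So these $rb^2$ paths are edge-disjoint.

\emph{Step 3: assembly.}
Index the sources and the sinks by $[q]^D\times\Omega$.
The order is $n=n_1b\le qN^{2/3+\eta/4}\le N^{2/3+\eta/2}$.
Take one gadget for each group, and write the pairs of the group as $(x_\ell,y_\ell)$ with distinct labels $\ell\in\Gamma$.
Identify $\mathrm{in}(\ell,u)$ with the source $(y_\ell,u)$ and $\mathrm{out}(\ell,v)$ with the sink $(x_\ell,v)$.
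Delete the end vertices whose labels are unused.

Let $H=\{((x,v),(y,u)):(x,y)\in H_1\}$, and let $\Sigma$ be its complement.
Designate the paths from Step 2.
Then (N1) holds for large $N$.
A source-to-sink path stays in one gadget, and runs from some $\mathrm{in}(\ell',u)$ to some $\mathrm{out}(\ell,v)$.
If $\ell=\ell'$, it is designated.
Otherwise it joins a pair in $H$, by~\eqref{eq:cross}.
This proves (N2).
Each step has at most $2n_1^2=2n^2/b^2$ switches, which gives (N3).
The set $H$ is a union of $|H_1|$ squares, which gives (N4).

If $L=K$, we are done.
If $L=K-1$, contract each switch of step 2 to a single vertex.
These switches are complete, vertex-disjoint, and contain no source or sink.
So the paths before and after contraction correspond bijectively, and the remaining edges stay distinct because $\phi$ is injective.
Squares map to squares, so (N1)--(N4) are preserved.
\end{proof}

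\subsection{A network for large tiles}

\begin{lemma}\label{lem:netB}
For each $\eta\in(0,1/3)$ and $L\ge2$ there is $\theta>0$ such that the following holds for large $N$.
For all $b\le N^{1-\eta}$, there is an $(L,b,N^{-\theta})$-network of order at most $N^{1-\eta/4}$.
\end{lemma}

The designated paths will be straight segments in a high-dimensional grid.
A path that bends must join two unusually close points.
This use of the concentration of distances follows~\cite[Section 2.1]{ams}.

\begin{proof}
Put $g=\lceil2/\eta\rceil$.
Let $q\ge L^{2g}$ be a large integer that depends only on $L$ and $g$; it is chosen in Step 2.
Let $D$ be the largest multiple of $g$ with $n:=q^D\le N^{1-\eta/4}$.
For large $N$ we have $n\ge N^{1-\eta/2}$, and therefore
\begin{equation}\label{eq:side}
n^{1-1/g}\ge N^{(1-\eta/2)^2}\ge b.
\end{equation}
Index the sources and the sinks by $Q^D$, where $Q=\{0,\dots,q-1\}$.
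Probabilities below refer to a uniform pair $(x,y)$.
Let $\mu=\mathbb E(x_1-y_1)^2$.
We use twice that a rectangle $I\times J$ with $|I|,|J|\ge b$ is covered by at most $4|I||J|/b^2$ squares.

\emph{Step 1: straight paths.}
Call $w\in\Z^D$ \emph{short} if $\|w\|_2^2\le4LD$.
The number of short vectors is at most
\[
e^{4LD}\Big(\sum_{j\in\Z}e^{-j^2}\Big)^D\le(2e^{4L})^D.
\]
Choose a prime $p>2(2e^{4L})^D$ with $\log p=O(LD)$.
A nonzero short vector is nonzero modulo $p$.
By a union bound, at least half of the linear maps $\chi:\Z^D\to\Z_p$ vanish on no nonzero short vector.
Fix one such map.

For a pair $(x,y)$, define the \emph{positions} $z_t=tx+(L-t)y$ for $0\le t\le L$, and the \emph{color} $\chi(x-y)$.
Its path starts at source $y$, visits the vertex $(\chi(x-y),z_t)$ in each layer $0<t<L$, and ends at sink $x$.
Two consecutive positions determine the pair:
\begin{equation}\label{eq:inverse}
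y=\frac{t\,z_{t-1}-(t-1)z_t}L,\qquad x=\frac{(L-t+1)z_t-(L-t)z_{t-1}}L.
\end{equation}
So the $n^2$ paths are edge-disjoint.

\emph{Step 2: most edges lie in large rectangles.}
Fix $t\in[L]$, and first consider a single coordinate.
Let $\Phi:Q^2\to\Z^2$ be the injection $(x,y)\mapsto(z_{t-1},z_t)$.
Put $\lambda=\lfloor q/\log q\rfloor$, and divide $\Z$ into \emph{cells} according to $(\lfloor z/\lambda\rfloor,\ z\bmod L)$.
Partition $\Phi(Q^2)$ into \emph{pieces} as follows.
Each product of two cells that lies entirely in $\Phi(Q^2)$ is a piece.
Each remaining point is a piece by itself.
Every piece is a rectangle.

By~\eqref{eq:inverse}, moving $z_{t-1}$ and $z_t$ within their cells changes $x$ and $y$ by integers of absolute value less than $2\lambda$.
So $\Phi(x,y)$ can be a remaining point only if $x$ or $y$ is at distance less than $2\lambda$ from an end of $Q$.
This has probability at most $8\lambda/q\le8/\log q$.
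Only $O(L^2\log q)$ cells meet $[0,Lq)$.
The Shannon entropy of the piece containing $\Phi(x,y)$ is therefore at most
\[
1+2\log\big(O(L^2\log q)\big)+\frac8{\log q}\cdot\log q^2=O(\log L+\log\log q).
\]

Now return to $D$ coordinates.
The \emph{type} of $(x,y)$ at step $t$ consists of its $D$ pieces together with $\chi(z_{t-1})$ and $\chi(z_t)$.
The pairs of one type correspond bijectively to a rectangle $I\times J$ of positions.
They also share the color $\chi(z_t)-\chi(z_{t-1})$.
So their $t$-th edges form a full rectangle of vertices, of the same dimensions.

The type has entropy $O(D(L+\log\log q))$.
Call a type \emph{large} if its probability is at least $n^{-1/(2g)}$.
Apply Markov's inequality to the logarithm of the inverse probability of the type.
It shows that a pair fails to have a large type with probability
\[
O\Big(\frac{g(L+\log\log q)}{\log q}\Big).
\]
Choose $q$ so that this is at most $1/(16L)$.
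A large type has $|I||J|\ge n^{2-1/(2g)}$, while $|I|,|J|\le(Lq)^D\le n^{1+1/(2g)}$.
By~\eqref{eq:side}, both of its sides are at least $b$.
The rectangles of all types have total area $n^2$.
So at most $4n^2/b^2$ squares cover all the edges of large type at step $t$.

Let $\Sigma$ consist of the pairs that have a large type at every step and satisfy $\|x-y\|_2^2\le(\mu+1)D$.
By Hoeffding's inequality~\cite{hoeffding}, the last condition fails with probability at most $e^{-2D/q^4}$, which is at most $1/16$ for large $N$.
Let the network be the union of the paths of the pairs in $\Sigma$, and designate these paths.
Then (N1) and (N3) hold.

\emph{Step 3: bent paths join close points.}
Take any path from $y$ to $x$, and let $w_1,\dots,w_L$ be its successive changes of position.
Their average is $x-y$.
Each $w_t$ is the difference of a served pair, so $\|w_t\|_2^2\le(\mu+1)D$.
Consecutive edges share a vertex, and hence a color, so all the values $\chi(w_t)$ are equal.

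If all the $w_t$ are equal, then by~\eqref{eq:inverse} every edge belongs to the pair $(x,y)$, and the path is designated.
Otherwise some difference $w_i-w_j$ is nonzero and is killed by $\chi$, so it is not short.
Then
\[
\sum_t\|w_t-(x-y)\|_2^2\ge\tfrac12\|w_i-w_j\|_2^2>2LD,
\]
and consequently
\[
\|x-y\|_2^2=\frac1L\sum_t\|w_t\|_2^2-\frac1L\sum_t\|w_t-(x-y)\|_2^2<(\mu-1)D.
\]
Split the coordinates into $g$ equal parts.
Let $H$ consist of the pairs whose squared distance on at least one part is less than $(\mu-1)D/g$.
The last inequality proves (N2).

Fixing both $x$ and $y$ on one part defines a rectangle with sides $n^{1-1/g}\ge b$.
By Hoeffding's inequality, $H$ is a union of such rectangles with total area at most $g\,e^{-2D/(gq^4)}n^2$.
So (N4) holds with $\gamma=4g\,e^{-2D/(gq^4)}$.
Since $q$ and $g$ are constants and $D=\Theta(\log N)$, this is at most $N^{-\theta}$ for some $\theta>0$.
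\end{proof}

\subsection{Routing inside a block}\label{app:route}

Let $m$ be a power of two.
Write $m=\rho_1\cdots\rho_k$ with powers of two $\rho_t\le2m^{1/k}$, and identify $[m]$ with $[\rho_1]\times\dots\times[\rho_k]$.
For a nonzero in row $\alpha$ and column $\beta$ of a block, and for $0\le t\le k$, its \emph{node at level $t$} is
\[
(\alpha_1,\dots,\alpha_t,\beta_{t+1},\dots,\beta_k).
\]
The butterfly variant checks all $c=k+1$ levels.
The Bene\v{s} variant checks only the $c=2$ levels $0$ and $k$.
Two nonzeros \emph{collide} if they lie in the same block and have the same node at some checked level.

\begin{lemma}\label{lem:route}
In each variant there are sets $F_1,\dots,F_L\subseteq[m]^2$ with $|F_t|\le2m^{1+1/k}$ such that every $m\times m$ block without collisions equals $A_L\cdots A_1$, with $A_t$ supported on $F_t$.
\end{lemma}

\begin{proof}
Let $S_t$ be the set of index pairs that agree outside digit $t$.
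Then $|S_t|=m\rho_t\le2m^{1+1/k}$.

In the butterfly variant, take $F_t=S_t$.
For each nonzero, put a $1$ in the entry of $A_t$ that leads from its node at level $t-1$ to its node at level $t$.
When $t=k$, use the value of the nonzero in place of $1$.
These routes are vertex-disjoint, so the product is the block.

In the Bene\v{s} variant, the block has at most one nonzero in each row and column.
So it is a diagonal matrix times a permutation matrix.
Every permutation of $[\rho_1]\times\dots\times[\rho_k]$ is a composition of $2k-1$ permutations that each change one digit, in the order $1,2,\dots,k,\dots,2,1$.
This is the Slepian--Duguid rearrangeability theorem applied recursively~\cite{benes}, and the factors can be found by bipartite edge coloring.
Take the sets $S_t$ in that order, and absorb the diagonal matrix into $A_L$.
\end{proof}

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
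We first check that the network required by Algorithm~\ref{alg:pack} exists.
It must have $\gamma\le s/\log N$ and $n\le sN/\log^2N$.
In range (A), Lemma~\ref{lem:netA} provides it, because $s\ge N^{-1/3+\eta}$.
In range (B), Lemma~\ref{lem:netB} provides it if we take $\delta=\min\{\eta/8,\theta/2\}$, with the smaller of the two values of $\theta$ for $L=k$ and $L=2k-1$.
In both ranges $b\le sN$.
So the identity matrix, which is a sum of $\lceil N/b\rceil$ tiles, costs $O(sN^2/b^2)$ tiles.

We show that each factor has $O(c\,s^{1-1/k}N^2/b^2)$ tiles, which gives both (a) and (b).
If $24cs>1$, the dense tiling meets this bound.
Assume from now on that $24cs\le1$, so that $m\ge1$ in every round.

\emph{Splitting.}
At the start of round $i$, the matrix $R$ has at most $2^{-i}sN^2\le\sigma N^2$ nonzeros.
Splitting each row into the fewest pieces with at most $\lceil\sigma N\rceil$ nonzeros leaves at most $2N$ rows.
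The same holds for the columns.
Since $m\le\log^2N/s$, we have $nm\le N$, and so $2N\le N'\le3N$.
The split matrix has at most $\lceil\sigma N\rceil\le\sigma N'$ nonzeros in each row and column.

\emph{Capturing half of the nonzeros.}
Fix a nonzero and a level $t$, and put $m_t=\rho_1\cdots\rho_t$.
Classify the rows by their block and their first $t$ digits; each class has $m/m_t$ rows.
Classify the columns by their block and their last $k-t$ digits; each class has $m_t$ columns.
Two nonzeros share a block and a node at level $t$ exactly when they share a row class and a column class.

A random permutation puts two distinct indices in the same class with probability at most $a/N'$, where $a$ is the class size.
We sum over the other nonzeros in the same row, in the same column, and elsewhere.
The probability of a collision at level $t$ is then at most
\[
\sigma N'\cdot\frac{m_t}{N'}+\sigma N'\cdot\frac{m/m_t}{N'}+\sigma N^2\cdot\frac m{N'^2}\le3\sigma m.
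\]
Over the $c$ checked levels this is at most $3c\sigma m\le1/8$.
The position of the block in its array is uniform, so it is unserved with probability at most $1/8$.
The expected fraction of uncaptured nonzeros is thus at most $1/4$.
By Markov's inequality, each attempt captures at least half of the nonzeros with probability at least $1/2$.
After $\lfloor2\log N\rfloor+1$ rounds, $R=0$.

\emph{Counting the tiles.}
A round has $(N'/nm)^2$ arrays, and $m>1/(48c\sigma)$.
By Lemmas~\ref{lem:pack} and~\ref{lem:route}, the $t$-th factors of these arrays have in total at most
\[
\Big(\frac{N'}{nm}\Big)^2\cdot\frac{8m^{1+1/k}n^2}{b^2}=O\Big(\frac{c\,\sigma^{1-1/k}N^2}{b^2}\Big)
\]
tiles.
Their corrections have at most $9\gamma N^2/b^2$ tiles.
Let $\sigma_i$ be the value of $\sigma$ in round $i$.
Since $k\ge2$ and $\sigma_i\le s$,
\[
\sum_i\sigma_i^{1-1/k}\le s^{1-1/k}\sum_i\sqrt{\sigma_i/s}
\le s^{1-1/k}\Big(\sum_{i\ge0}2^{-i/2}+\frac{2\log N+1}{\log N}\Big)=O(s^{1-1/k}).
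\]
Since $\gamma\le s/\log N$, the corrections of all rounds have $O(sN^2/b^2)$ tiles.

\emph{Merging.}
Call a $0/1$ matrix with at most one $1$ in each row a \emph{gather}.
Returning an array $Z$ to the original row and column indices replaces it by $U_1^\top ZU_2$, for two gathers $U_1$ and $U_2$.
If $T$ is a tile, then so are $TU_2$ and $U_1^\top T$.
So this step adds no tiles.

A sum of products of depth $L$ is itself such a product.
Stack the first factors vertically, place the middle factors block-diagonally, and put the last factors side by side.
The numbers of tiles add.
The sum of the corrections is included as one more product, padded with $L-1$ identity factors.

\emph{Running time.}
The code in Lemma~\ref{lem:netA} can be found greedily in time $2^{O(D)}$.
The map $\chi$ in Lemma~\ref{lem:netB} can be sampled and then checked against all short vectors; by the choice of $q$, there are only polynomially many.
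The types can be listed by going through all $n^2$ pairs.
Every other step, including the matrix products that give the corrections, works on objects of polynomial size.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
Let $k=\lceil\log(2/s)\rceil\ge2$.
Then $s^{-1/k}\le2$ and $\log(1/s)\le2k-1\le5\log(1/s)$.
In the first case $k\le\log N$, so we are in range (A).
In the second case $k$ is a constant, so we are in range (B) for large $N$.
Apply Theorem~\ref{thm:main}(b).
\end{proof}

Two of the remaining proofs use a standard property of random supports.

\begin{lemma}\label{lem:random}
All but a $2/N$ fraction of the sets $G\subseteq[N]^2$ of size $sN^2$ have the following property.
For every integer $a\ge1$, each rectangle with sides at most $a$ contains at most $2sa^2+3a\ln N$ elements of $G$.
\end{lemma}

\begin{proof}
It suffices to consider $a\times a$ rectangles with $a\le N$.
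Let $\xi$ count the elements of a random $G$ in one such rectangle.
Comparison with sampling with replacement~\cite[Theorem 4]{hoeffding} gives $\mathbb Ee^\xi\le(1+(e-1)s)^{a^2}\le e^{2sa^2}$.
So the bound fails for this rectangle with probability at most $N^{-3a}$.
There are at most $N^{2a}$ such rectangles, and $\sum_{a\ge1}N^{-a}\le2/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:io}]
For (a), apply Corollary~\ref{cor:log} with $b=\lfloor\sqrt M/2\rfloor$, and let $P$ be the size of the factorization.
Delete the intermediate coordinates that no tile writes to.
At most $P/b$ of them remain in total.
Three $b\times b$ arrays and two index lists fit in SRAM.
For each of the $\lceil d/b\rceil$ slabs, Algorithm~\ref{alg:std} makes $O(b^2)$ accesses per tile, and $O(P+Nb)$ accesses for initialization over all factors.
Since $b\le sN$, the total is $O((P+sN^2)(1+d/\sqrt M))$.
The number of FLOPs is $O(Pd)$.

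For (b), take a support with the property in Lemma~\ref{lem:random}.
Divide the execution into segments of $M$ accesses.
A segment has at most $2M$ entries of $W$ and at most $2M$ entries of $X$ available.
It contributes to at most $2M$ entries of $Y$, since a useful partial sum must be written out or remain in SRAM.

Let $a_j$ count these entries of $X$ and $Y$ in column $j$, so that $\sum_ja_j\le4M$.
The number of distinct useful products that the segment forms for column $j$ is at most
\[
\min\{2M,\ 2sa_j^2+3a_j\ln N\}\le a_j\big(2\sqrt{sM}+3\ln N\big)\le5a_j\sqrt{sM}.
\]
So a segment forms at most $20M\sqrt{sM}$ of the $sN^2d$ required products.
The number of accesses is therefore at least $\sqrt s\,N^2d/(20\sqrt M)-M$.
The term $M$ is negligible, because $d\ge\sqrt M$ and $M=o(\sqrt s\,N^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $z=s^{-1/L}\ge2^{1/5}$.
Let $\tau$ be the largest integer such that
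\[
P:=\tau b^2\le\frac{LE}{1000}\min\Big\{z,\frac b{\log N}\Big\}.
\]
We count the supports of size $E$ that can be realized with $\tau$ tiles, some of which may be zero.

Since $s\ge N^{-2}$, we have $L\le10\log N\le N$.
Since $sz\le1$, we also have $P\le N^3$.
After deleting the intermediate coordinates that no tile writes to, we may assume that all indices lie in $[N^3]$.
A \emph{placement} lists, for each tile, its factor, its $b$ row indices and its $b$ column indices, with repetitions allowed.
The number of placements is at most $(LN^{6b})^\tau\le N^{7P/b}$.

Fix a placement.
Each entry $f_{ij}$ of the product is a polynomial of degree at most $L$ in the $P$ tile entries.
For each support $G$ of size $E$ that the placement realizes, choose a realizing point $\omega_G\in\R^P$, and put $f_G=\prod_{(i,j)\in G}f_{ij}$.
Then $f_G(\omega_{G'})\ne0$ exactly when $G\subseteq G'$, that is, when $G=G'$.
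So the polynomials $f_G$ are linearly independent.
They have degree at most $LE$, so there are at most $\binom{P+LE}{LE}$ of them.

For every $u\in(0,1)$ we have $\binom{P+LE}{LE}\le u^{-LE}(1-u)^{-P}$.
Take $u=2^{1/10}/z\le2^{-1/10}$.
Then $(1-u)^{-1}\le e^{u/(1-u)}\le e^{17/z}$, and hence
\[
\binom{P+LE}{LE}\le2^{-LE/10}\,s^{-E}\,e^{17P/z}.
\]
There are $\binom{N^2}E\ge s^{-E}$ supports in all.
The fraction realized by some placement is therefore at most
\[
2^{-LE/10}\exp\Big(\frac{7P\ln N}b+\frac{17P}z\Big)\le2^{-LE/10}\,e^{0.024LE}\le2^{-LE/20}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mono}]
Take a support $G$ with the property in Lemma~\ref{lem:random}, and put $a=\lfloor6\ln N\rfloor+1$.
Since $s\le1/4$, the set $G$ contains no full $a\times a$ rectangle.

View the positive entries of the factors as the edges of a layered graph.
For a vertex $v$, let $\mathrm{In}(v)$ be the set of inputs that reach it, and let $\mathrm{Out}(v)$ be the set of outputs that it reaches.
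Nothing cancels, so $\mathrm{Out}(v)\times\mathrm{In}(v)\subseteq G$.
One of these two sets therefore has fewer than $a$ elements.

For each $(i,j)\in G$, choose a path $j=v_0,\dots,v_L=i$.
Let $t\ge1$ be the least index with $|\mathrm{Out}(v_t)|<a$; it exists because $|\mathrm{Out}(v_L)|=1$.
Then $|\mathrm{In}(v_{t-1})|<a$, either because $t=1$ or because $|\mathrm{Out}(v_{t-1})|\ge a$.
Charge $(i,j)$ to a tile that covers the edge from $v_{t-1}$ to $v_t$.

The pairs charged to one tile lie in a rectangle with sides at most $ab$.
By Lemma~\ref{lem:random}, there are at most $2sa^2b^2+3ab\ln N$ of them.
The size is thus at least
\[
\frac{sN^2b^2}{2sa^2b^2+3ab\ln N}=\Omega\Big(\frac{\min\{N^2,bsN^2\}}{\log^2N}\Big).\qedhere
\]
\end{proof}

\section{Extension Details}\label{app:ext}

\begin{proof}[Proof of Proposition~\ref{prop:fixed}]
Let $\tau=O(sN^2/b^2)$ be the bound on the number of tiles per factor in Corollary~\ref{cor:log}.
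Let $T$ be the least power of two with $T\ge\max\{\tau b,N\}$.
Since $b\le sN$, we have $T=O(sN^2/b)$.
Delete the intermediate coordinates that no tile writes to, and pad every factor with zeros to order $T$.
Each factor then has the form $U_1^\top\Lambda U_2$, where $U_1$ and $U_2$ are gathers and $\Lambda$ is block-diagonal with the tiles as its blocks.

We implement a gather by a generalized connection network~\cite{thompson}.
Give each needed input a run of consecutive positions, one position for each copy of it.
There are three stages.
\begin{enumerate}
\item Permute each needed input to the start of its run.
\item For $j=0,\dots,\log T-1$, let each position whose offset in its run lies in $[2^j,2^{j+1})$ copy the value $2^j$ places before it. All other positions keep their values.
\item Permute the copies to their destinations, and set the unused outputs to zero.
\end{enumerate}
Each permutation takes $2\log T-1$ binary Bene\v{s} steps.
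So the gather is a product of $O(\log T)$ matrices, each supported on three diagonals with offsets $0$ and $\pm2^j$.
The sequence of exponents $j$ depends only on $T$.
The transpose of a gather has the same form, in reverse order.

Three such diagonals meet at most five aligned blocks in each block row.
So each of these matrices, and also $\Lambda$, lies in a fixed mask with $O(T/b)=O(sN^2/b^2)$ blocks.
There are $O(\log N)$ masks for each of the $O(\log(1/s))$ factors.
\end{proof}

\end{document}
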